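# The number of gauge evaluations needed to solve convex location problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A known nondecreasing norm of $n$ gauges on $\mathbb R^d$ is to be minimized over a known convex body, and the gauges can only be evaluated, exactly and one at a time. A randomized algorithm is given that locates one facility with accuracy $\varepsilon$, relative to an a priori bound on the objective, after $O(d(n+d)\log(1/\varepsilon))$ evaluations on average. Earlier bounds grow at least like $nd^2\log(1/\varepsilon)$. For $m$ facilities with prescribed interactions, the count is $O(d(n+md)\log(1/\varepsilon))$. If $d\ge2$, $m\le n$ and $\varepsilon$ is below a fixed negative power of $nd$, no algorithm can save more than a factor $O(\log(nd))$, nor more than a constant factor when $d\ge3$ is fixed. Only evaluations are counted, not arithmetic operations.

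**Keywords:** Location; Gauges; Derivative-free optimization; Oracle complexity

## 1. Introduction

This paper deals with continuous location problems in which distances are expensive to obtain. Carrizosa and Puerto (1995) sought an algorithm that accepts arbitrary mixed gauges and any nondecreasing norm as globalizing function. It was also to avoid subgradients, since a gauge may be available only through a numerical routine. They gave such an algorithm in the plane and proved its convergence, without bounding the number of points inspected. The question behind their work is the following:

*How many distances must be computed in order to locate a facility with a given accuracy?*

We study it in every dimension, and for several facilities as well as one, through the formulation

$$
\text{(P)}\qquad
\begin{array}{ll}
\min & F(x)=\phi\big(\gamma_1(A_1x),\dots,\gamma_n(A_nx)\big)\\
\text{s.t.} & x\in X,
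\end{array}
$$

where the $A_i:\mathbb R^D\to\mathbb R^d$ are affine maps and, for some positive numbers $R,M_1,\dots,M_n$:

a) $\phi$ is a norm on $\mathbb R^n$, nondecreasing on the nonnegative orthant.

b) $X\subset\mathbb R^D$ is compact and convex with nonempty interior, and $\|A_ix\|_\infty\le R$ on $X$.

c) $\gamma_i:\mathbb R^d\to\mathbb R$ is convex and $M_i$-Lipschitz for $\|\cdot\|_\infty$, and $0\le\gamma_i(A_ix)\le M_iR$ on $X$.

Everything is known except the $\gamma_i$. An *evaluation* returns the exact value of one $\gamma_i$ at one point of $\mathbb R^d$. Let $v(\mathrm P)$ be the optimal value and $U=\phi(M_1,\dots,M_n)$. An *$\varepsilon$-solution* is a point $x\in X$ with

$$F(x)\le v(\mathrm P)+\varepsilon RU .$$

Two comments are in order.

(i) The single-facility problem is the case $D=d$, $A_ix=x-a_i$. The problem with $m$ facilities and prescribed interactions is the case $D=md$, $x=(x_1,\dots,x_m)$, where each $A_ix$ has the form $x_j-a_i$ or $x_j-x_k$.

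(ii) A gauge, symmetric or not, satisfies c) if it is at most $M_i$ on $[-1,1]^d$. One can always take $M_i=\sum_j\max\{\gamma_i(e_j),\gamma_i(-e_j)\}$, at the price of $2d$ evaluations. The number $\varepsilon R$ plays the role of the grid width in Theorem 3 of Carrizosa and Puerto (1995).

Several known methods apply to (P) or to particular cases of it. Plastria (1987) solves single-facility problems by cutting planes, using subgradients; Protasov (1996) minimizes a convex function of $d$ variables from $O(d^2\log(d+1)\log(1/\varepsilon))$ values; Lee, Sidford and Vempala (2018) attain this order in polynomial time, up to logarithms. One value of $F$ costs $n$ evaluations, so the last two methods spend about $nd^2$ evaluations on a single facility. For a function without known structure the factor $d^2$ is nearly unavoidable: Kerger (2026) and Zhang et al. (2026) prove lower bounds of order $d^2/\log d$, for deterministic and randomized algorithms respectively. For sums, Dong et al. (2022) exploit the structure and need $O(nd\log(nd/\varepsilon))$ subgradients of individual terms. With finite differences this is again about $nd^2$ evaluations.

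We show that the cost $d^2$ has to be paid once per facility, rather than once per gauge. Under a)–c), an $\varepsilon$-solution can be found with

$$O\big(d(n+D)\log(1/\varepsilon)\big)$$

evaluations on average (Theorem 1). For one facility, this improves the bounds above by a factor of order $\min\{n,d\}$. For $d\ge2$, $m\le n$ and $\varepsilon\le(nd)^{-C}$, with $C$ an absolute constant, the bound is optimal up to a factor $O(\log(nd))$, already for minisum problems with norms (Theorem 2). In the same range it is optimal up to a constant for each fixed $d\ge3$ (Theorem 3).

The algorithm runs two centroid methods (Levin, 1965; Newman, 1965) against each other, one on a primal set and one on a dual set. The two centroids single out one gauge, and one evaluation of that gauge shows which centroid can be cut off. Dual cuts are numerous but need no further evaluation. Primal cuts need $O(d)$ evaluations but are few. The closest earlier idea is that of Dong et al. (2022), who keep an inner and an outer approximation of each epigraph within an interior-point scheme and let each query improve one of them. Our dual set plays the part of their inner approximations. The saving comes from counting the two kinds of cuts separately.

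## 2. The sets $K$ and $Q$

Replacing $A_i$ by $A_i/R$, $\gamma_i(y)$ by $\gamma_i(Ry)/(M_iR)$, and $\phi(u)$ by $\phi(M_1u_1,\dots,M_nu_n)/U$ divides $F$ by $RU$. Hence, until the end of Section 5, we suppose that $R=M_i=U=1$.

Let

$$W=\{w\in\mathbb R^n_+:\ \langle w,u\rangle\le\phi(u)\text{ for all }u\ge0\}.$$

This set is compact and convex, with nonempty interior, and

$$\sum_i w_i\le1\quad(w\in W),\qquad \phi(u)=\max_{w\in W}\langle w,u\rangle\quad(u\ge0).\tag{1}$$

Indeed, by a), the positive part of a subgradient of $\phi$ at $u$ belongs to $W$ and attains the maximum.

The *primal set* starts as

$$K_0=X\times[0,2]^n,$$

of dimension $N=D+n$, with points $(x,t)$. A *primal cut* is an inequality $t_i\ge\mu(A_ix)$, where $\mu$ is affine and $\mu\le\gamma_i$ on $[-1,1]^d$.

The *dual set* starts as

$$Q_0=\{\zeta=(w,b,g):\ w\in W,\ |b_i|\le2w_i,\ \|g_i\|_1\le w_i\ \text{ for all }i\},$$

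where $b_i\in\mathbb R$ and $g_i\in\mathbb R^d$. Its dimension is $N^*=n(d+2)$. For $\zeta\in Q_0$ we write

$$\lambda_i(y)=b_i+\langle g_i,y\rangle,\qquad \Lambda(x,\zeta)=\sum_i\lambda_i(A_ix),\qquad \psi(\zeta)=\min_{x\in X}\Lambda(x,\zeta).$$

Thus $\lambda_i$ is a guess for a supporting affine function of $w_i\gamma_i$. The function $\psi$ is concave, and $|\Lambda|\le3$ on $X\times Q_0$. A *dual cut* is an inequality $\lambda_i(y)\le w_i\gamma_i(y)$, for a fixed $y\in A_iX$. It is linear in $\zeta$, and one evaluation suffices to write it down.

Let $K$ and $Q$ be obtained from $K_0$ and $Q_0$ by finitely many cuts. Define

$$\underline v=\min_{(x,t)\in K}\phi(t),\qquad \overline v=\max_{\zeta\in Q}\psi(\zeta),$$

$$K(s)=\{(x,t)\in K:\phi(t)\le s\},\qquad Q(s)=\{\zeta\in Q:\psi(\zeta)\ge s\},$$

and let $\hat x$ minimize $\max_{\zeta\in Q}\Lambda(x,\zeta)$ over $X$. All these objects are determined by the known data and the cuts. Three of their properties will be used.

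**Property 1.** $\;0\le\underline v\le v(\mathrm P)\le F(\hat x)\le\overline v\le3$.

**Proof.** Let $x\in X$ and $y_i=A_ix$. The point $(x,\gamma_1(y_1),\dots,\gamma_n(y_n))$ lies in $K$, so $\underline v\le v(\mathrm P)$.

Take subgradients $\xi_i$ of $\gamma_i$ at $y_i$; they satisfy $\|\xi_i\|_1\le1$. Take $w\in W$ with $\sum_iw_i\gamma_i(y_i)=F(x)$, and put

$$g_i=w_i\xi_i,\qquad b_i=w_i\big(\gamma_i(y_i)-\langle\xi_i,y_i\rangle\big).$$

The resulting $\zeta$ lies in $Q_0$, satisfies every possible dual cut, and has $\Lambda(x,\zeta)=F(x)$. Hence $F(x)\le\max_{\zeta\in Q}\Lambda(x,\zeta)$. As $\Lambda$ is affine in each argument, the minimax theorem gives $\max_{\zeta\in Q}\Lambda(\hat x,\zeta)=\overline v$. The other inequalities are immediate. □

**Property 2.** $\;\operatorname{vol}K\ge4^{-n}\operatorname{vol}K_0$ *and* $\operatorname{vol}Q\ge4^{-n}\operatorname{vol}Q_0$.

**Proof.** No primal cut removes a point of $X\times[1,2]^n$. No dual cut removes a point of $Q_0$ with $b_i\le-w_i$ for all $i$, because then $\lambda_i\le0$ on $A_iX$. For fixed $(w,g)$, this condition keeps a quarter of the range of each $b_i$. □

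**Property 3.** *If $\underline v<s\le s'$, then*

$$\operatorname{vol}K(s')\le\Big(\frac{s'-\underline v}{s-\underline v}\Big)^{N}\operatorname{vol}K(s).$$

*If $s'\le s<\overline v$, then*

$$\operatorname{vol}Q(s')\le\Big(\frac{\overline v-s'}{\overline v-s}\Big)^{N^*}\operatorname{vol}Q(s).$$

**Proof.** The homothety of ratio $(s-\underline v)/(s'-\underline v)$, centered at a point where $\underline v$ is attained, maps $K(s')$ into $K(s)$. The same argument applies to $-\psi$ on $Q$. □

## 3. Affine minorants from values on a lattice

A primal cut is obtained by finite differences at a random point of a fine lattice. The idea is that of Lee, Sidford and Vempala (2018). We need a version that never returns an invalid cut.

**Lemma 1.** *Let $\gamma:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz for $\|\cdot\|_\infty$, let $y\in[-1,1]^d$, and let $0<\eta\le1$. With at most $4d+2$ evaluations on average, one can find an affine function $\mu$ such that*

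$$\mu\le\gamma\ \text{ on }[-1,1]^d,\qquad \mu(y)\ge\gamma(y)-\eta .$$

**Proof.** Put $J=\lceil32d/\eta\rceil$ and $\delta=\eta/(4J)$. Draw $z$ uniformly from $y+\delta\{1,\dots,J\}^d$. With $2d+1$ evaluations, compute

$$s_j^+=\frac{\gamma(z+\delta e_j)-\gamma(z)}{\delta},\qquad s_j^-=\frac{\gamma(z)-\gamma(z-\delta e_j)}{\delta},\qquad \sigma=\sum_{j=1}^d(s_j^+-s_j^-).$$

Any subgradient $\xi$ at $z$ satisfies $s_j^-\le\xi_j\le s_j^+$, so $\|s^+-\xi\|_1\le\sigma$.

When $z_j$ runs through its $J$ values with the other coordinates fixed, the differences $s_j^+-s_j^-$ telescope, and their sum is at most 2. Thus $\mathbb E\sigma\le2d/J\le\eta/16$, and $\sigma\le\eta/8$ with probability at least $1/2$. Repeat the draw until this happens, and set

$$\mu(u)=\gamma(z)+\langle s^+,u-z\rangle-3\sigma .$$

For $u\in[-1,1]^d$ we have $\|u-z\|_\infty\le3$, so $\mu(u)\le\gamma(z)+\langle\xi,u-z\rangle\le\gamma(u)$. Since $\|y-z\|_\infty\le\eta/4$ and $\|\xi\|_1\le1$,

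$$\mu(y)\ge\gamma(z)+\langle\xi,y-z\rangle-4\sigma\ge\gamma(y)-\tfrac12\eta-4\sigma\ge\gamma(y)-\eta.\qquad\square$$

## 4. The two-centroid algorithm for the problem (P)

A cutting-plane method on $K$ alone needs few cuts, but it may have to evaluate all $n$ gauges to find each of them. The dual set removes this search, since it tells us which gauge to evaluate.

**Lemma 2.** *Let $\eta>0$, $(x,t)\in K(s)$ and $\zeta\in Q(s+\eta)$. Then some index $i$ satisfies*

$$\lambda_i(A_ix)\ge w_i(t_i+\eta).\tag{2}$$

**Proof.** By (1),

$$\sum_i\lambda_i(A_ix)\ge\psi(\zeta)\ge\phi(t)+\eta\ge\sum_iw_i(t_i+\eta).\qquad\square$$

The Two-Centroid Algorithm (TCA) consists of the following steps.

*Step 0.* Set $K=K_0$ and $Q=Q_0$.

*Step 1.* Set $\alpha=\underline v$, $\beta=\overline v$ and $\eta=(\beta-\alpha)/5$. If $\beta-\alpha\le\varepsilon$, return $\hat x$ and STOP.

*Step 2.* Let $(x,t)$ be the centroid of $K(\alpha+2\eta)$, and $\zeta$ the centroid of $Q(\alpha+3\eta)$. Choose $i$ satisfying (2). Set $y=A_ix$ and evaluate $\gamma_i(y)$.

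*Step 3.* If $\gamma_i(y)\le t_i+\eta$, add to $Q$ the dual cut defined by $i$ and $y$. Otherwise, apply Lemma 1 to $\gamma_i$, $y$ and $\eta$, and add to $K$ the primal cut defined by $i$ and $\mu$.

*Step 4.* Update $\underline v$ and $\overline v$. If $\underline v\le\alpha+\eta$ and $\overline v\ge\beta-\eta$, go to Step 2. Otherwise go to Step 1.

Whenever Step 2 is entered,

$$\underline v\le\alpha+\eta,\qquad \overline v\ge\alpha+4\eta,\qquad \varepsilon/5<\eta\le3/5.\tag{3}$$

By Properties 2 and 3, both sets in Step 2 then have positive volume, so the algorithm is well defined.

## 5. Convergence of the algorithm

We use the theorem of Grünbaum (1960): a closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. In particular, a nontrivial linear inequality that is violated or tight at the centroid retains at most $2/3$ of the volume.

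**Theorem 1.** *Assume* a)–c) *and $0<\varepsilon\le1/2$. The TCA stops with probability one, and its output is always an $\varepsilon$-solution. It makes $O((n+D)\log(1/\varepsilon))$ primal cuts and $O(nd\log(1/\varepsilon))$ dual cuts. The expected number of evaluations is*

$$O\big(d(n+D)\log(1/\varepsilon)\big).$$

*All implied constants are absolute.*

**Proof.** The output is an $\varepsilon$-solution by Property 1.

Call *stage* the work between two visits to Step 1. Cuts can only increase $\underline v$ and decrease $\overline v$. By the test in Step 4, a completed stage multiplies $\overline v-\underline v$ by less than $4/5$. Hence the number of stages is at most

$$S=1+\frac{\log(3/\varepsilon)}{\log(5/4)}.$$

Each cut passes through or beyond the corresponding centroid. For a dual cut, (2) gives

$$\lambda_i(y)\ge w_i(t_i+\eta)\ge w_i\gamma_i(y),$$

so the cut is violated or tight at $\zeta$. For a primal cut,

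$$\mu(y)\ge\gamma_i(y)-\eta>t_i,$$

so the cut is violated at $(x,t)$.

We first count primal cuts. Let $V_j$ be the value of $\operatorname{vol}K(\alpha+2\eta)/\operatorname{vol}K_0$ at the $j$th execution of Step 2. Since $K(3)=K$, Properties 2 and 3, together with (3), give

$$V_j\ge4^{-n}(\varepsilon/30)^N.\tag{4}$$

If executions $j$ and $j+1$ belong to the same stage, then $V_{j+1}\le V_j$. If moreover execution $j$ leads to a primal cut, then $V_{j+1}\le\frac23V_j$.

Suppose instead that execution $j+1$ opens a new stage. Its primal level is at most the old $\beta$, and $K$ has not grown. At execution $j$, (3) gives

$$\frac{\beta-\underline v}{\alpha+2\eta-\underline v}=1+\frac{3\eta}{\alpha+2\eta-\underline v}\le4 .$$

Property 3, applied to $K$ as it was at execution $j$, yields $V_{j+1}\le4^NV_j$.

Consequently, if $k$ primal cuts precede execution $j$, then $V_j\le4^{NS}(2/3)^{k-S}$. Comparing with (4), we get $k=O(N\log(1/\varepsilon))$, whatever $j$ is.

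For dual cuts, let $V_j^*$ be the value of $\operatorname{vol}Q(\alpha+3\eta)/\operatorname{vol}Q_0$. We have $Q(-3)=Q$ and, by (3),

$$\frac{\overline v+3}{\overline v-\alpha-3\eta}\le\frac{30}{\varepsilon},\qquad \frac{\overline v-\alpha}{\overline v-\alpha-3\eta}\le4 .$$

Thus (4) holds for $V_j^*$, with $N^*$ in place of $N$. The dual level of a new stage is at least the old $\alpha$, so a change of stage multiplies $V_j^*$ by at most $4^{N^*}$. The same comparison bounds the number of dual cuts by $O(N^*\log(1/\varepsilon))$.

Every execution of Step 2 makes one evaluation and leads to one cut. Given the past, a primal cut takes at most $4d+2$ further evaluations on average. As $N=n+D$ and $N^*=n(d+2)$, the theorem follows. □

**Corollary 1.** *Under the same assumptions, one facility can be located with $O(d(n+d)\log(1/\varepsilon))$ evaluations on average, and $m$ facilities with $O(d(n+md)\log(1/\varepsilon))$.*

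If subgradients are available, they can replace Lemma 1. The TCA is then deterministic and uses only $O((n+D)\log(1/\varepsilon))$ subgradients of individual gauges, besides one value per cut.

Exact centroids are not essential. The proof only requires points such that every closed halfspace containing them holds a third of the volume. Such points can be obtained by random walks (Bertsimas and Vempala, 2004).

## 6. Some hard examples

We say that an algorithm has *cost* $T$ on a class of instances if, on each of them, it makes at most $T$ evaluations on average and returns an $\varepsilon$-solution with probability at least $2/3$. It may be randomized and adaptive, and it may use any measurable rules.

All the examples below are minisum problems, $\phi(u)=\sum_i|u_i|$. Each facility is confined to $[-1,1]^d$, and each gauge is a norm measuring the distance between one facility and $a=(0,\dots,0,-2)$. We shall have $R=3$ and $M_i=6$, so an $\varepsilon$-solution has error at most $18n\varepsilon$. The Euclidean norm is denoted by $|\cdot|$.

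### Norms from convex functions

**Lemma 3.** *Let $d\ge2$, and let $h:\mathbb R^{d-1}\to\mathbb R$ be convex and 1-Lipschitz for $\|\cdot\|_\infty$, with $|h(0)|\le1$. There is a norm $\gamma[h]\le6\|\cdot\|_\infty$ on $\mathbb R^d$, each value of which is computed from at most one value of $h$, with the following property. If $x\in[-1,1]^d$ and $x-a=(y,\rho)$, then*

$$\gamma[h](x-a)\ge4+h(y/\rho),$$

*with equality when $\rho=1$.*

**Proof.** For $\rho>0$ put

$$\gamma[h](y,\rho)=\max\{\rho(4+h(y/\rho)),\ 2\|y\|_\infty\}.$$

Put $\gamma[h](y,0)=2\|y\|_\infty$, and extend the function by central symmetry. The first term in the maximum lies between $3\rho-\|y\|_\infty$ and $5\rho+\|y\|_\infty$. Hence $2\|\cdot\|_\infty\le\gamma[h]\le6\|\cdot\|_\infty$, and $\gamma[h]=2\|y\|_\infty$ near every point $(y,0)\ne0$.

The perspective of a convex function is convex, so $\gamma[h]$ is locally convex away from the origin. It is therefore convex on every line missing the origin and, by continuity, on every line. Being homogeneous, it is a norm.

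For $x\in[-1,1]^d$ we have $\|y\|_\infty\le1\le\rho$ and $4+h(y/\rho)\ge2$. The first term then attains the maximum, and the last assertion follows. □

### A nested family

As is customary for lower bounds of logarithmic type (Nemirovski and Yudin, 1983), the minimizer will be hidden in nested regions. Fix integers $k,p,L\ge1$, a number $0<\theta\le1/20$, and vectors $u_j^\ell\in\mathbb R^p$ with $|u_j^\ell|\le1$, for $j\le k$ and for *levels* $\ell\le L$. Put

$$r_\ell=\theta^\ell,\qquad c_1=0,\qquad c_{\ell+1}=c_\ell+\frac{r_\ell}{k}\sum_{j=1}^ku_j^\ell .$$

For $\ell\le L+1$, let $B_\ell$ be the closed ball of center $c_\ell$ and radius $5r_\ell$. Let $h_0(y)=|y|^2/2$ for $|y|\le1$, and $h_0(y)=|y|-1/2$ otherwise. Define

$$\Delta_j^\ell(y)=2^{-\ell-1}\big(9r_\ell^2-|y-c_\ell|^2-2r_\ell\langle u_j^\ell,y-c_\ell\rangle\big),$$

$$h_j=h_0+\sum_{\ell=1}^L(\Delta_j^\ell)^+,\qquad \bar h=\frac1k\sum_{j=1}^kh_j .$$

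**Property 4.** *$B_{\ell+1}\subset B_\ell$. The function $\Delta_j^\ell$ is positive on $B_{\ell+1}$ and negative outside $B_\ell$.*

**Proof.** On $B_{\ell+1}$ we have $|y-c_\ell|\le2r_\ell$, and $9-4-4>0$. Outside $B_\ell$, use $9-s^2+2s<0$ for $s\ge5$. □

**Property 5.** *Each $h_j$ is convex and 1-Lipschitz for $|\cdot|$, and $0\le h_j\le1/2$ on the unit ball.*

**Proof.** By Property 4, the positive terms among $\Delta_j^1(y),\dots,\Delta_j^L(y)$ form an initial segment. Therefore

$$h_j=h_0+\max_{0\le\ell\le L}\big(\Delta_j^1+\dots+\Delta_j^\ell\big).$$

In the open unit ball, this is a maximum of convex quadratics. Outside $B_1$, whose radius is at most $1/4$, it equals $h_0$. So $h_j$ is locally convex, hence convex. Both bounds follow from convexity and from $h_j=h_0$ outside $B_1$. □

**Property 6.** *The function $\bar h$ is minimized at $c_{L+1}$. If $\bar h(y)\le\min\bar h+\theta^{3L+3}$, then $y\in B_{L+1}$.*

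**Proof.** Completing squares shows, by induction on $\ell$, that

$$\frac{|y|^2}2+\frac1k\sum_j\big(\Delta_j^1+\dots+\Delta_j^\ell\big)(y)=2^{-\ell-1}|y-c_{\ell+1}|^2+\text{const}.$$

For $\ell=L$, the left side equals $\bar h$ on $B_{L+1}$. On the boundary of that ball, $\bar h$ exceeds $\bar h(c_{L+1})$ by $25\cdot2^{-L-1}\theta^{2L+2}>\theta^{3L+3}$. Convexity gives both assertions. □

### The dependence on the dimension

The next lemma shows that the sum of $k$ hidden vectors is hard to locate. Below, a vector of *offsets* is any $s\in(\mathbb R\cup\{-\infty\})^k$ with a finite entry. The proof rests on the fact that revealing a maximizing index leaves the hidden vectors independent. This product structure is also used by Kerger (2026) and Zhang et al. (2026).

**Lemma 4.** *Let $G_1,\dots,G_k$ be independent standard Gaussian vectors in $\mathbb R^p$. A deterministic procedure asks $T\le kp/2$ adaptive questions. In each, it chooses $v\in\mathbb R^p$ and offsets $s$, and receives $\max_j(s_j+\langle G_j,v\rangle)$. It then names a point $z$. For $0<\eta\le1$,*

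$$\Pr\big(|G_1+\dots+G_k-z|\le\eta\big)\le(k\eta)^{p/2}.$$

**Proof.** For $\sigma=(j_1,\dots,j_T)$, let $E_\sigma$ be the event that $j_t$ is the first maximizing index in question $t$, for every $t$. Fix $\sigma$, and consider the modified run in which question $t$ is answered by the term of index $j_t$, whether or not that term is the largest. On $E_\sigma$ the two runs coincide.

The modified run makes $T$ adaptive linear measurements, each on a single $G_j$. Conditionally on its answers, the $G_j$ are therefore independent. Each is a standard Gaussian vector on an affine subspace of some dimension $p_j$, and $\sum_jp_j\ge kp-T\ge kp/2$.

Given these answers, $E_\sigma$ is an intersection of conditions on the separate $G_j$. Call their conditional probabilities $\pi_1,\dots,\pi_k$. When all vectors but $G_j$ are fixed, success confines $G_j$ to a ball of radius $\eta$. This has conditional probability at most $(2\eta/\sqrt{2\pi})^{p_j}\le\eta^{p_j}$. So, for every $j$, the conditional probability of success together with $E_\sigma$ is at most $\eta^{p_j}\prod_{i\ne j}\pi_i$. The geometric mean of these $k$ bounds is at most

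$$\eta^{p/2}(\pi_1\cdots\pi_k)^{1-1/k}.$$

By Jensen's inequality, success together with $E_\sigma$ has probability at most $\eta^{p/2}\Pr(E_\sigma)^{1-1/k}$. The $k^T$ events $E_\sigma$ form a partition, so Hölder's inequality bounds the sum over $\sigma$ by $\eta^{p/2}k^{T/k}\le(k\eta)^{p/2}$. □

We now make the nested family random. Take $\theta=10^{-4}(kp)^{-5}$. Independently for each level, let $u_j^\ell=G_j^\ell/(2kp)$, where the $G_j^\ell$ are independent standard Gaussian vectors conditioned on $|u_j^\ell|\le1$ for all $j$. By Markov's inequality, this condition has probability at least $1/2$ at each level.

**Lemma 5.** *For this random family, suppose that a deterministic procedure asks at most $kpL/4$ questions of the form $(y,s)\mapsto\max_j(s_j+h_j(y))$. Then its output lies in $B_{L+1}$ with probability at most $1/5$.*

**Proof.** Regard the output as the point of one last question. Let $T_\ell$ be the number of the first question whose point lies in $B_\ell$, or $\infty$ if there is none. Call level $\ell$ *fast* if $T_{\ell+1}$ is finite and $T_{\ell+1}-T_\ell\le kp/2$.

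Condition on the vectors of the levels before $\ell$. They determine $B_\ell$ and, by Property 4, the whole run up to the choice of question $T_\ell$. From then on, until question $T_{\ell+1}$ is chosen, the levels after $\ell$ do not affect the answers. In this period each answer is the larger of a known number and an expression $\max_j(s_j'+\langle G_j^\ell,v\rangle)$, with $s'$ and $v$ known. It can thus be simulated by one question of Lemma 4.

For each integer $0\le t\le kp/2$, consider the procedure that simulates $t$ such questions, takes the point $y$ of the next one, and names $z=2k^2p(y-c_\ell)/r_\ell$. If $T_{\ell+1}=T_\ell+t$, then $y\in B_{\ell+1}$, that is,

$$\Big|z-\sum_jG_j^\ell\Big|\le10\theta k^2p .$$

Conditioning the Gaussian vectors at most doubles probabilities. So, by Lemma 4, level $\ell$ is fast with probability at most

$$2\Big(\frac{kp}2+1\Big)(10\theta k^3p)^{p/2}\le3kp\,\big(10^{-3}(kp)^{-2}\big)^{1/2}<\frac1{10}.$$

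If the output lies in $B_{L+1}$, then $T_{L+1}-T_1\le kpL/4$, so at least half of the levels are fast. By Markov's inequality, this has probability at most $1/5$. □

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge2$, $1\le m\le n$ and $0<\varepsilon\le(nd)^{-C}$. On minisum problems with $m$ facilities in $\mathbb R^d$ and $n$ norms, every algorithm has cost at least*

$$c\,\frac{d(n+md)\log(1/\varepsilon)}{\log(nd)} .$$

**Proof.** Give each facility an independent copy of the random family, in one of two ways.

*(A)* Take $k=\lfloor n/m\rfloor$ and $p=d-1$. Attach to the facility the $k$ norms $\gamma[h_j/(2d)]$. Here $mkp\ge nd/4$.

*(B)* For $d\ge3$, take $k=\lfloor(d-1)/2\rfloor$ and $p=d-1-k$. Attach to the facility the single norm $\gamma[h/(2d)]$, where

$$h(y,s)=\max_j\big(s_j+h_j(y)\big)-\frac1k\sum_js_j,\qquad (y,s)\in\mathbb R^p\times\mathbb R^k .$$

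We have $h(y,s)\ge\bar h(y)$. Equality holds at $y=c_{L+1}$, $s_j=-h_j(y)$, which is a point of $[-1,1]^{d-1}$. Here $mkp\ge md^2/9$.

In both cases Lemma 3 applies, by Property 5. Any remaining norms are taken equal to $\gamma[0]$ and attached to the first facility. An evaluation of a norm of either kind is simulated by at most one question of Lemma 5.

By Lemma 3, an $\varepsilon$-solution yields, for every facility, a point $y$ with $\bar h(y)\le\min\bar h+36nd\varepsilon$. Let $L$ be the largest integer such that $\theta^{3L+3}\ge36nd\varepsilon$. Then $y\in B_{L+1}$ by Property 6. Since $\log(1/\theta)=O(\log(nd))$, a large enough $C$ ensures $L\ge1$ and

$$L\ge c'\,\frac{\log(1/\varepsilon)}{\log(nd)}$$

for an absolute $c'>0$.

Run an algorithm of cost $T$ on this random instance. The norms of some facility receive at most $T/m$ evaluations on average. Abort the run if it attempts more than $3T/m$ evaluations of them, which happens with probability at most $1/3$. The truncated run finds a point of that facility's ball $B_{L+1}$ with probability at least $1/3$. This remains true for some fixed choice of the other copies and of the algorithm's random numbers. Lemma 5 then forces $3T/m>kpL/4$, that is, $T>mkpL/12$.

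Case (A) gives the term $nd$, and case (B) gives the term $md^2$. For $d=2$ case (A) suffices, since $md^2\le2nd$. □

### Fixed dimension

When $d\ge3$, the dependence on $n$ and $\varepsilon$ can be determined exactly. One additional coordinate allows each level to be hidden in a single gauge.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $d\ge3$, $n\ge2$ and $0<\varepsilon\le(nd)^{-C}$, every algorithm has cost at least $c\,n\log(1/\varepsilon)$ on single-facility minisum problems in $\mathbb R^d$ with $n$ norms.*

**Proof.** Use the nested family with $k=p=1$ and $\theta=1/20$, and omit the index $j$. The *data* of level $\ell$ are $u^\ell$, uniform in $\{-1,0,1\}$, and an index $i_\ell$, uniform in $\{1,\dots,n\}$. All these variables are independent. The three possible intervals $B_{\ell+1}$ inside $B_\ell$ are disjoint. Hence a given point lies in $B_\ell$ for at most one sequence $u^1,\dots,u^{\ell-1}$.

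For $(y,z)\in\mathbb R^2$, put $\omega=2h_0(y)-z$ and

$$H_i(y,z)=\frac z{2n}+\sum_{\ell=1}^L\Big(2^{-\ell-1}\omega+\mathbf 1_{\{i=i_\ell\}}\,\Delta^\ell(y)^+\Big)^+ .$$

For $|y|<1$, the function $2^{-\ell}h_0+(\Delta^\ell)^+$ is the maximum of a convex quadratic and an affine function. Outside $B_1$ it equals $2^{-\ell}h_0$. It is therefore convex and $2^{-\ell}$-Lipschitz. It follows that $H_i$ is convex and 2-Lipschitz for $\|\cdot\|_\infty$, with $0\le H_i(0,0)\le1/2$. Take the norms $\gamma[H_i/2]$, where $H_i$ ignores the other $d-3$ coordinates.

Let $\kappa=\sum_{\ell=1}^L2^{-\ell-1}\in[1/4,1/2)$. Since $n\ge2$,

$$\sum_iH_i(y,z)\ge\bar h(y)+\big(\kappa-\tfrac12\big)\omega+(n-1)\kappa\,\omega^+\ge\bar h(y),$$

with equality when $\omega=0$. Let $L$ be the largest integer with $\theta^{3L+3}\ge36n\varepsilon$. By Lemma 3 and Property 6, an $\varepsilon$-solution yields a point of $B_{L+1}$. For $C$ large, $L\ge11$ and $L\ge c'\log(1/\varepsilon)$.

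Consider a deterministic procedure making at most $T$ evaluations of the $H_i$. An evaluation of $H_i$ at $(y,z)$ *hits* level $\ell$ if $i=i_\ell$ and $y\in B_\ell$. The terms $\Delta^\ell$ of the levels that are not hit do not affect its value. Call an evaluation a *record* if it hits a level deeper than all those hit before.

Fix a pattern, consisting of the times $t_1<\dots<t_q$ of the records and the deepest levels $\ell_1<\dots<\ell_q$ that they hit. Put $\ell_0=0$. In a run with this pattern, the evaluation chosen at time $t_s$ is a fixed function of the data of the levels up to $\ell_{s-1}$. Given those data, it hits level $\ell_s$ with probability at most

$$n^{-1}3^{-(\ell_s-\ell_{s-1}-1)},$$

and this event depends only on the levels up to $\ell_s$. Likewise, the output is a fixed function of the data up to level $\ell_q$. It lies in $B_{L+1}$ with conditional probability at most $3^{-(L-\ell_q)}$.

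Success with the given pattern therefore has probability at most $(3/n)^q3^{-L}$. There are at most $2^LT^q/q!$ patterns with $q$ records, so the total probability of success is at most

$$(2/3)^Le^{3T/n}.$$

For $T\le nL/10$, this is at most $0.9^L<1/3$. Truncating a randomized algorithm at three times its cost, as in Theorem 2, shows that the cost exceeds $nL/30$. □

Theorem 3 extends to several facilities by attaching all the gauges to one of them, and Theorem 2 covers $n=1$. Together with Corollary 1, this gives the following.

**Corollary 2.** *Fix $d\ge3$. For $1\le m\le n$ and $0<\varepsilon\le(nd)^{-C}$, the least cost of an algorithm on the location problems satisfying* a)–c), *with $m$ facilities and $n$ gauges, is $\Theta(n\log(1/\varepsilon))$. The constants depend only on $d$.*

## 7. Conclusions

Under a)–c), location problems with mixed gauges can be solved from values alone, at an average cost of order $d\log(1/\varepsilon)$ evaluations per gauge plus $d^2\log(1/\varepsilon)$ per facility. For $d\ge2$, $m\le n$ and $\varepsilon\le(nd)^{-C}$, both terms are necessary up to a factor $O(\log(nd))$, and the order is exact in every fixed dimension $d\ge3$.

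The logarithmic gap remains open in the plane and when $d$ grows. The algorithm uses random numbers and exact evaluations, and its arithmetic cost has not been analysed here.

## References

Bertsimas, D., and Vempala, S. (2004), "Solving convex programs by random walks", *Journal of the ACM* 51, 540–556.

Carrizosa, E.J., and Puerto, J. (1995), "A discretizing algorithm for location problems", *European Journal of Operational Research* 80, 166–174.

Dong, S., Jiang, H., Lee, Y.T., Padmanabhan, S., and Ye, G. (2022), "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity", *Advances in Neural Information Processing Systems* 35; arXiv:2208.03811.

Grünbaum, B. (1960), "Partitions of mass-distributions and of convex bodies by hyperplanes", *Pacific Journal of Mathematics* 10, 1257–1261.

Kerger, P. (2026), "Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values", arXiv:2607.13335.

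Lee, Y.T., Sidford, A., and Vempala, S. (2018), "Efficient convex optimization with membership oracles", *Proceedings of the 31st Conference on Learning Theory*, 1292–1294.

Levin, A.Yu. (1965), "On an algorithm for the minimization of convex functions", *Soviet Mathematics Doklady* 6, 286–290.

Nemirovski, A.S., and Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, Chichester.

Newman, D.J. (1965), "Location of the maximum on unimodal surfaces", *Journal of the ACM* 12, 395–398.

Plastria, F. (1987), "Solving general continuous single-facility location problems by cutting planes", *European Journal of Operational Research* 29, 98–110.

Protasov, V.Yu. (1996), "Algorithms for approximate calculation of the minimum of a convex function from its values", *Mathematical Notes* 59, 69–74.

Zhang, H., Zhang, C., Qi, Z., and Lin, Z. (2026), "Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization", arXiv:2607.16558.
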